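# $\mathcal H_\infty$-Norm Estimation with Unknown Filter Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust control requires the $\mathcal H_\infty$ norm of a linear system, which must often be estimated from noisy experiments without knowing how long the response of the system lasts. Tu, Boczar and Recht studied this task for filters of known length $r$ and asked how its complexity degrades when the length is unknown. We answer this question. With $N$ adaptively chosen inputs of norm $M$ and noise level $\sigma$, the optimal error is of order $\psi(r)\sim\frac{\sigma}{M}\sqrt{2r\log\log r/N}$. The constant is exact: the minimax probability of an error above $c\,\psi(r)$ converges to $\max\{1-c^2,0\}$. Ignorance of the length has a strict cost for active norm estimation, whereas it costs model estimation only a constant factor. We first prove a lower bound that allows unlimited adaptivity. We then match it with a three-batch algorithm, Peak-LCB. The algorithm builds on an idea from dynamical linear bandits: a steady-state gain can be measured by holding an input, whatever the order of the system.

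## 1. Introduction

The $\mathcal H_\infty$ norm of a linear time-invariant system is its largest gain over all frequencies. It is routinely used to bound the dynamics that a nominal model leaves out. Since these dynamics are unmodeled, an experimenter rarely knows their duration. A long response can hide a narrow resonance, so the experimenter does not know at which resolution to search the spectrum.

Tu et al. (2018) formalized the problem for a finite impulse response (FIR) filter of known length $r$. In units of $\sigma/M$, fitting a model and returning its norm gives error $O(\sqrt{r\log r/N})$. They proved a matching lower bound for passive inputs, under an admissibility condition and for large $N$, and a lower bound $\Omega(\sqrt{r/N})$ for active inputs. Their conclusion asks "how does the sample complexity of both model and norm estimation degrade when the filter length is unknown". To our knowledge, the published bounds for active estimation with unknown length leave the whole range between $\sqrt r$ and $\sqrt{r\log r}$ open.

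Our approach comes from the Dynamical Linear Bandits (DLBs) of Mussi et al. (2023). In a DLB, cumulative output equals cumulative input times a *cumulative Markov parameter*, up to a boundary term. Holding an action therefore measures that parameter, without identifying the system or knowing its order. After modulation by a frequency, the cumulative Markov parameter becomes the gain at that frequency. Frequencies proposed under different guesses of the length can thus be compared by one measurement that is valid under all guesses. A wrong guess wastes some input energy but creates no bias.

**Contributions.** Section 2 formulates the problem, constructs the measurement, and proves a lower bound of order $\sqrt{r\log\log r/N}$ for every active method (Theorem 2.3). Section 3 presents Peak-LCB, which attains this rate for all lengths at once. It also determines the limiting minimax error probability (Theorem 3.3), shows that a known length permits a strictly smaller error, and treats infinite responses and model estimation. Section 4 discusses earlier work. All proofs are in Appendix A.

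**Notation.** Frequencies lie on $\mathbb T=\mathbb R/2\pi\mathbb Z$, with uniform probability measure $dm$. For a sequence $u$, we write $U(\omega)=\sum_tu_te^{-\mathrm i\omega t}$, and similarly for other letters. Convolution is denoted by $*$, and $x_+=\max\{x,0\}$. We write $Z\sim\mathcal{CN}(v)$ if the real and imaginary parts of $Z$ are independent $\mathcal N(0,v^2)$ variables. In that case $|Z|^2/(2v^2)$ is exponential with mean one. The letter $C$ denotes universal constants.

## 2. Setting

We describe the experiments (Section 2.1), show how to measure gains without knowing the length (Section 2.2), and state the lower bound (Section 2.3).

### 2.1. Problem Formulation

A system is a summable complex sequence $g=(g_k)_{k\ge0}$, with norm $\|G\|_\infty=\max_\omega|G(\omega)|$. Let $\mathcal F_r$ be the set of systems with $g_k=0$ for $k\ge r$, and let $\mathrm{tail}(r)=\sum_{k\ge r}|g_k|$.

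The learner performs $N$ experiments of duration $2R$, each starting from rest. In each one, it chooses $u\in\mathbb C^{2R}$ with $\|u\|_2\le M$ and observes
$$y_t=(g*u)_t+\zeta_t,\qquad 0\le t<2R,$$
where the $\zeta_t\sim\mathcal{CN}(\sigma)$ are independent. Inputs may depend on earlier observations and on private randomness. The learner finally returns an estimate $\widehat H$ of $\|G\|_\infty$. It knows $R,N,M,\sigma$, but not the length $r\le R$ of the system.

**Remark 2.1.** In the basic model of Tu et al. (2018), an experiment lasts exactly $r$ steps, which reveals $r$. They also allow duration $2r$ (their footnote 1 and Section 3.2), which is our case $R=r$. Here $R$ may be arbitrarily larger than $r$, and our upper bounds for FIR systems do not depend on it.

**Markov Parameters.** For the system $x_{t+1}=Ax_t+Bu_t$ with output $\langle w,x_t\rangle+\theta u_t$, the $g_k$ are the Markov parameters. Their sum $G(0)$ is the cumulative Markov parameter of Mussi et al. (2023). Likewise, $G(\omega)$ is the cumulative Markov parameter of the modulated system $(g_ke^{-\mathrm i\omega k})_k$.

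**Error Scale.** We set
$$s=\frac{\sigma}{M\sqrt N},\qquad \psi(r)=s\sqrt{2r\log\log(16r)},\qquad \mathrm{err}=\big|\widehat H-\|G\|_\infty\big|.$$

### 2.2. Measuring Steady-State Gains

We hold a sum of tones for $R$ steps, let the response die out, and accumulate the demodulated output.

**Lemma 2.2 (Probe).** *Let $\omega_1,\dots,\omega_K$ be frequencies, not necessarily distinct, and let $w_l>0$ sum to one. There is an admissible input $u$, equal to a linear combination of the tones $e^{\mathrm i\omega_lt}$ for $t<R$ and to zero afterwards, with the following property. If $\bar y$ is the average output of $b$ experiments with input $u$, then*
$$\frac{\bar Y(\omega_l)}{U(\omega_l)}=G(\omega_l)+Z_l+\delta_l,$$
*where*
$$Z_l\sim\mathcal{CN}(v_l),\qquad v_l^2\le\frac{2\sigma^2}{bM^2w_l},\qquad|\delta_l|\le\frac{\mathrm{tail}(R)}{\sqrt{w_l}}.$$

We call this a *probe* with weights $w_l$, and call the ratios its *readings*. For every length $r\le R$ the readings are unbiased, and their variance bound involves neither $r$ nor $R$. The noises $Z_l$ may be correlated.

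### 2.3. Lower Bound

**Theorem 2.3 (Lower Bound).** *Fix $c\in(0,1)$. For every learner,*
$$\max_{\sqrt R\le r\le R}\ \sup_{g\in\mathcal F_r}\mathbb P_g\big(\mathrm{err}>c\,\psi(r)\big)\ge1-c^2-o(1).$$
*The term $o(1)$ depends only on $c$ and $R$, and vanishes as $R\to\infty$.*

The bound is uniform in $N$, so additional rounds of adaptivity cannot remove the iterated logarithm.

The proof considers $J=(\log R)^{1-o(1)}$ nested resonances of decreasing widths. When their centers are drawn suitably, the input energy densities that they receive nearly form a martingale. By Doob's inequality, with probability about $1-1/V$, none receives more than $V$ times its fair share. Under that restriction, one resonance among $J$ cannot be recognized until its height reaches $s\sqrt{2r\log J/V}$.

## 3. Algorithm

Peak-LCB maintains a list of frequencies for each candidate length $n$. It shortens every list twice, and then returns the largest lower confidence bound on a gain. It takes three inputs:

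- A batch size $b$ with $1\le b\le N/3$. We set $\eta=b/N$.
- A probability distribution $q$ on $\{1,\dots,2R\}$, which divides the probing energy among the candidate lengths.
- A *pilot* input $u^0$ supported on the first $m_0\le R$ steps, with $\|u^0\|_2\le M$. It must satisfy $|U^0|^2\ge\kappa M^2$ on a closed arc $I$, for some $\kappa\ge1$.

The default pilot is the impulse $(M,0,\dots,0)$, for which $m_0=\kappa=1$ and $I=\mathbb T$. For each $n$ with $q_n>0$, define
$$p_n=\eta q_n,\qquad \ell_n=\log\frac{16n}{p_n},\qquad\lambda_n=\log\ell_n\ge1,$$
$$K_{0,n}=\lceil n\lambda_n\rceil,\qquad K_{1,n}=\Big\lceil\frac{p_nn}{\lambda_n}\Big\rceil,\qquad K_{2,n}=\Big\lceil\frac{p_nn}{\ell_n}\Big\rceil,\qquad\beta_n=2s\sqrt{\frac{2K_{2,n}\ell_n}{p_n}}.$$

> **Algorithm 1: Peak-LCB**
>
> 1. Apply the pilot $N-2b$ times, and let $\bar y$ be the average output. For each $n$ with $q_n>0$:
>    - Set $\widehat G_n(\omega)=U^0(\omega)^{-1}\sum_{t<n}\bar y_te^{-\mathrm i\omega t}$ on $I$.
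>    - Split $I$ into $K_{0,n}$ equal closed cells, and pick a maximizer of $|\widehat G_n|$ in each.
>    - Let list $n$ contain the $K_{1,n}$ picks with the largest $|\widehat G_n|$.
> 2. Probe all lists together with $b$ experiments, giving weight $q_n/K_{1,n}$ to each entry of list $n$. In list $n$, keep the $K_{2,n}$ entries whose readings have the largest modulus.
> 3. Probe the remaining entries with $b$ experiments and weights $q_n/K_{2,n}$, obtaining readings $Y_{n,l}$.
> 4. Return $\widehat H=\max_{n,l}\big(|Y_{n,l}|-\beta_n\big)$.

We first bound the loss caused by shortening a list (Section 3.1), and then the total error (Section 3.2). Model estimation is treated in Section 3.3.

### 3.1. A Screening Inequality for Correlated Readings

Call a nonnegative random variable $D$ *$v$-light* if
$$\mathbb E\Big(\frac{D^2}{2v^2}-x\Big)_+\le e^{-x}\qquad\text{for all }x\ge0.$$
This implies $\mathbb ED\le\sqrt2\,v$. The modulus of a $\mathcal{CN}(v')$ variable is $v$-light whenever $v'\le v$. By convexity, the sum of a $v_1$-light and a $v_2$-light variable is $(v_1+v_2)$-light, whatever their dependence. Jensen's inequality gives the same rule for integrals.

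**Lemma 3.1 (Screening).** *Suppose $|X_l-\mu_l|\le D_l$ for $l=1,\dots,K$, where every $D_l$ is $v$-light. Let $S$ contain the $K'\le K$ indices with the largest $X_l$. There is $\Delta\ge0$ with $\mathbb E\Delta\le\sqrt2\,v$ such that, for every index $\star$,*
$$\mu_\star-\max_{l\in S}\mu_l\le v\sqrt{2\log(K/K')}+D_\star+\Delta.$$

The loss depends only on the fraction of entries that is kept. No independence is required.

### 3.2. Error Analysis

**Theorem 3.2 (Upper Bound).** *Let $g\in\mathcal F_r$ with $r\le R$. For every $n\ge r+m_0-1$ with $q_n>0$, Peak-LCB satisfies*
$$\mathbb E\big(\widehat H-\|G\|_\infty\big)_+\le s,\qquad \mathbb E\Big(\max_I|G|-\widehat H-A_n\Big)_+\le B_n,$$
*where*
$$A_n=s\Big(1+\frac7{\lambda_n}\Big)\sqrt{\frac{2n\log(2\lambda_n^2/p_n)}{\kappa(1-2\eta)}},\qquad B_n=100\,s\sqrt{n+\frac{\ell_n}{p_n}}.$$

*Proof Sketch.* The readings are unbiased in every list, including lists built from a wrong length. This controls overestimation. For underestimation, it suffices to follow list $n$. That list receives a fraction $p_n$ of the energy, so Step 1 keeps roughly a fraction $p_n$ of its cells. By Lemma 3.1, this costs about $s\sqrt{2n\log(1/p_n)}$. The later steps contribute only to $B_n$. ∎

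**The Default Distribution.** Let $k_j=\lceil\log(j+2)\rceil$. For $j\ge1$ and $1\le l\le k_j$, place mass $c_0/(jk_j^3)$ at
$$\min\big\{2R,\ \lceil2^{j-1}(1+l/k_j)\rceil\big\}.$$
Masses at the same point are added. The normalizing constant $c_0$ exists because $\sum_j1/(jk_j^2)<\infty$. Every length $r$ is then just below a candidate $n$ with $\log(1/q_n)\le(1+o(1))\log\log r$.

**Theorem 3.3 (Optimal Error with Unknown Length).**

1. *Let $N\ge3$. With the default pilot and distribution, and $b=\lfloor N/3\rfloor$, Peak-LCB satisfies*
$$\sup_{g\in\mathcal F_r}\mathbb E_g\,\mathrm{err}\le C\psi(r)\qquad\text{for every }r\le R.$$
2. *If $R$ exceeds a universal constant, then every learner has $\sup_{g\in\mathcal F_r}\mathbb E_g\,\mathrm{err}\ge\psi(r)/3$ for some $r\in[\sqrt R,R]$.*
3. *Let $r_0(R)\le\sqrt R$ tend to infinity. For every $c>0$,*
$$\lim_{\min\{R,N\}\to\infty}\ \inf_{\text{learners}}\ \max_{r_0(R)\le r\le R}\ \sup_{g\in\mathcal F_r}\mathbb P_g\big(\mathrm{err}>c\,\psi(r)\big)=(1-c^2)_+.$$

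For $c<1$, the limit in part 3 is approached by concentrating the pilot on a random arc that covers almost a fraction $c^2$ of the spectrum.

**Remark 3.4 (Known and Unknown Length Compared).** If $r$ is known, take $q_r=1$, the default pilot, and $b=\lfloor N/3\rfloor$. Then $p_r\ge1/5$ and $\lambda_r\le\log\log(80r)$. For large $r$, Theorem 3.2 gives expected error $O(s\sqrt{r\log\log\log r})=o(\psi(r))$. Together with part 2, this shows that ignorance of the length costs an unbounded factor. We do not optimize the known-length bound here.

**Corollary 3.5 (Infinite Responses).** *For every summable $g$, the learner of Theorem 3.3(1) satisfies*
$$\mathbb E_g\,\mathrm{err}\le C\min_{r\le R}\big\{\psi(r)+\mathrm{tail}(r)\big\}+C\sqrt R\,\mathrm{tail}(R).$$

For example, suppose $|g_k|\le\Gamma\rho^k$ with $\rho<1$, as under the stability assumption of DLBs. For sufficiently large $R$, the error is at most $C\psi(r)$ with
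$$r=\Big\lceil\frac1{1-\rho}\log\Big(2+\frac{\Gamma}{s(1-\rho)}\Big)\Big\rceil.$$
The learner uses neither $\Gamma$, nor $\rho$, nor the order of the system.

### 3.3. Model Estimation

The question of Tu et al. (2018) also concerns estimating $G$ itself. Standard block thresholding answers that part, and we include it for completeness.

**Proposition 3.6.** *There is a passive estimator $\widetilde G$, not depending on $r$, such that*
$$\mathbb E_g\|\widetilde G-G\|_\infty\le Cs\sqrt{r\log(2r)}\qquad\text{for all }r\le R\text{ and }g\in\mathcal F_r.$$

This equals the known-length rate for model estimation (Tu et al., 2017). The plug-in estimate $\|\widetilde G\|_\infty$ likewise attains the known-length rate for passive norm estimation.

## 4. Related Works

We compare our results with work on bandits with hidden dynamics, on gain estimation, and on adaptation.

**Bandits with Hidden Linear Dynamics.** Mussi et al. (2023) minimize regret for a linear reward, for which only the gain at frequency zero matters. We take from them the use of persistent inputs to measure a gain independently of the order. Identity (1) below is a modulated form of their comparison between collected and steady-state rewards. They do not consider norm estimation, and their algorithm needs a bound on the spectral radius. They allow state noise, which our model does not.

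**Gain Estimation and Identification.** The closest work is Tu et al. (2018), whose query model we use. Their active lower bound hides one resonance of known width. Ours uses the same type of resonance, coupled across many widths. Treating frequencies as bandit arms is due to Müller et al. (2017), while Wahlberg et al. (2010) use power iterations. Adaptation in *model* estimation has been studied by Goldenshluger (1998) and, for unknown order, by Sarkar et al. (2021). Proposition 3.6 belongs to that tradition.

**Adaptive Sampling and Adaptation.** Repeatedly discarding low-scoring candidates underlies median elimination (Even-Dar et al., 2006), distilled sensing (Haupt et al., 2011), and arm selection in few rounds (Agarwal et al., 2017). Our probe relies on the plank theorem of Ball (2001). An iterated-logarithm cost of adaptation, proved by mixing over scales, appears in the passive testing problem of Spokoiny (1996). We borrow that mixture idea and the classical truncated second-moment method. The additional difficulty here is that the learner can redirect energy toward whichever scale looks promising. The martingale of resonance centers controls this.

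## 5. Discussion and Conclusions

When the filter length is unknown, the optimal error of active $\mathcal H_\infty$-norm estimation is of order $\frac\sigma M\sqrt{r\log\log r/N}$, and three batches attain it. This improves on the plug-in rate and rules out the rate $\sqrt{r/N}$ for any learner that does not know $r$. Model estimation and passive norm estimation keep their known-length rates.

The exact constant is asymptotic, and we expect convergence to it to be slow. It concerns error probabilities, while the expected error is determined up to a constant factor. We have not studied the cost of computing the probe input. Real-valued signals, amplitude constraints and state noise are natural next steps.

## References

- Agarwal, A., Agarwal, S., Assadi, S., and Khanna, S. Learning with limited rounds of adaptivity: Coin tossing, multi-armed bandits, and ranking from pairwise comparisons. *COLT*, 2017.
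- Ball, K. The complex plank problem. *Bulletin of the London Mathematical Society*, 33:433–442, 2001.
- Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 7, 2006.
- Goldenshluger, A. Nonparametric estimation of transfer functions: Rates of convergence and adaptation. *IEEE Transactions on Information Theory*, 44, 1998.
- Haupt, J., Castro, R., and Nowak, R. Distilled sensing: Adaptive sampling for sparse detection and estimation. *IEEE Transactions on Information Theory*, 57, 2011.
- Müller, M. I., Valenzuela, P. E., Proutiere, A., and Rojas, C. R. A stochastic multi-armed bandit approach to nonparametric $\mathcal H_\infty$-norm estimation. *CDC*, 2017.
- Mussi, M., Metelli, A. M., and Restelli, M. Dynamical linear bandits. *ICML*, 2023.
- Sarkar, T., Rakhlin, A., and Dahleh, M. A. Finite time LTI system identification. *JMLR*, 22, 2021.
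- Spokoiny, V. G. Adaptive hypothesis testing using wavelets. *Annals of Statistics*, 24, 1996.
- Tu, S., Boczar, R., Packard, A., and Recht, B. Non-asymptotic analysis of robust control from coarse-grained identification. arXiv:1707.04791, 2017.
- Tu, S., Boczar, R., and Recht, B. Minimax lower bounds for $\mathcal H_\infty$-norm estimation. arXiv:1809.10855, 2018.
- Wahlberg, B., Barenthin Syberg, M., and Hjalmarsson, H. Non-parametric methods for $L_2$-gain estimation using iterative experiments. *Automatica*, 46, 2010.

## A. Proofs and Derivations

We use three published results.

- **Bernstein's inequality.** A trigonometric polynomial $P$ of degree at most $n$ satisfies $\|P'\|_p\le n\|P\|_p$ for $p\in\{1,\infty\}$.
- **The Fejér–Riesz theorem.** Every nonnegative trigonometric polynomial equals $|U|^2$ for some finite sequence $u$.
- **The complex plank theorem** (Ball, 2001). Given unit vectors $z_1,\dots,z_K$ in a complex Hilbert space and weights $w_l\ge0$ summing to one, there is a unit vector $x$ with $|\langle x,z_l\rangle|^2\ge w_l$ for all $l$.

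### A.1. Proofs of Section 2

**Proof of Lemma 2.2.** Apply the plank theorem to $z_l=R^{-1/2}(e^{\mathrm i\omega_lt})_{0\le t<R}$, within the span of these vectors. Let $u$ be $Mx$ followed by $R$ zeros. Then $|U(\omega_l)|^2\ge M^2Rw_l$. Moreover,
$$\bar Y(\omega)=G(\omega)U(\omega)-\sum_{t\ge2R}(g*u)_te^{-\mathrm i\omega t}+\sum_{t<2R}\bar\zeta_te^{-\mathrm i\omega t}.\tag{1}$$
The middle sum involves only coefficients $g_k$ with $k>R$. Its modulus is therefore at most $\mathrm{tail}(R)\|u\|_1\le\mathrm{tail}(R)M\sqrt R$. The last sum is $\mathcal{CN}(\sigma\sqrt{2R/b})$. Dividing by $U(\omega_l)$ proves the claim. ∎

**Proof of Theorem 2.3.** Fix $c'\in(c,1)$ and $V\in(1,1/c'^2)$. Choose $p>1$ and $\gamma<1$ with $p\,c'^2V<\gamma$. Throughout, $R$ is large, and every $o(1)$ depends only on $R$ and these constants. Set
$$Q=\lceil(\log R)^{10}\rceil,\qquad r_j=\lceil\sqrt R\rceil Q^{j-1},$$
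and let $J$ be the largest index with $r_J\le R$. Then $J\le\log R$ and $\log J/\log\log R\to1$. Put $a^2=2c'^2\log J$.

*Step 1: the alternatives.* Let
$$F_j(\omega)=\frac1{r_j}\Big|\sum_{t<r_j}e^{\mathrm i\omega t}\Big|^2$$
be the Fejér kernel. It is an even probability density with respect to $dm$, and $F_j(\omega)\le\min\{r_j,\pi^2/(r_j\omega^2)\}$ on $[-\pi,\pi]$. Splitting the integrals at $|\omega|=\pi/r_j$ gives
$$\int|\omega|F_j\,dm\le\frac{2\pi\log R}{r_j},\qquad\int\sqrt{F_j}\,dm\le\frac{2\log R}{\sqrt{r_j}}.\tag{2}$$
Given centers $\phi_1,\dots,\phi_J$, define $g^j\in\mathcal F_{r_j}$ by $g^j_t=as\,r_j^{-1/2}e^{\mathrm i\phi_jt}$ for $t<r_j$. Then
$$|G^j(\omega)|^2=a^2s^2F_j(\omega-\phi_j),\qquad h_j:=\|G^j\|_\infty=as\sqrt{r_j}.$$
Write $\mathbb P_j$ for the law of the interaction under $g^j$, and $\mathbb P_0$ for its law under $g=0$.

For a function $f\ge0$, define
$$e_{jk}(f)=\int\sqrt{F_j(\omega-\phi_j)F_k(\omega-\phi_k)}\,f(\omega)\,dm(\omega).$$
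Call $f$ *good* if $e_{jj}(f)\le V$ for all $j$, and $e_{jk}(f)\le1/\log R$ for all $j\ne k$.

*Step 2: choosing the centers.* Let $\phi_1$ be uniform. Set $\phi_{j+1}=\phi_j+\xi_j$ for $j\le J$, where the $\xi_j\in[-\pi,\pi]$ have densities $F_j$ and all draws are independent. Every $\phi_j$ is uniform. Fix a continuous $f\ge0$ with $\int f\,dm\le1$.

With $\Phi_j=F_j*\cdots*F_J$, the process
$$\mathcal M_j=\mathbb E[f(\phi_{J+1})\mid\phi_1,\dots,\phi_j]=(\Phi_j*f)(\phi_j)$$
is a nonnegative martingale with mean at most one. Doob's inequality yields
$$\mathbb P\Big(\max_j\mathcal M_j>V-\frac1{\log R}\Big)\le\frac1V+o(1).$$
The function $\Phi_j$ is the average of the translates of $F_j$ by $\sum_{k>j}\xi_k$. Bernstein's inequality and (2) therefore give
$$\|F_j-\Phi_j\|_1\le r_j\sum_{k>j}\mathbb E|\xi_k|\le\frac{4\pi\log R}{Q}.$$
Since $e_{jj}(f)=(F_j*f)(\phi_j)$ and $\phi_j$ is uniform, the same bound holds for $\mathbb E|e_{jj}(f)-\mathcal M_j|$. By Markov's inequality, the probability that any of these differences exceeds $1/\log R$ is at most $4\pi J(\log R)^2/Q=o(1)$.

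For $j<k$, the bound $F_j\le r_j$, the uniformity of $\phi_k$, and (2) give
$$\mathbb E\,e_{jk}(f)\le\sqrt{r_j}\int\sqrt{F_k}\,dm\le\frac{2\log R}{\sqrt Q}.$$
The probability that any off-diagonal term exceeds $1/\log R$ is thus at most $2J^2(\log R)^2/\sqrt Q=o(1)$. Altogether, $f$ is good with probability at least $1-1/V-o(1)$, uniformly in $f$.

Now let $u^{(1)},\dots,u^{(N)}$ be the learner's inputs, and set
$$f_n=\frac1{NM^2}\sum_{l\le n}|U^{(l)}|^2.$$
By Parseval's identity, $\int f_N\,dm\le1$. Under $\mathbb P_0$, the function $f_N$ is independent of the centers. By Fubini's theorem, we may fix deterministic centers for which the event $\mathcal G=\{f_N\text{ is good}\}$ satisfies
$$\mathbb P_0(\mathcal G)\ge1-1/V-o(1).\tag{3}$$

*Step 3: stopped likelihood ratios.* Extend every output to $3R$ noisy coordinates, so that it contains the entire convolution. The learner ignores the added coordinates. Identify $\mathbb C^{3R}$ with $\mathbb R^{6R}$, with its real inner product.

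Under $\mathbb P_0$, realize output $n$ as $\sigma(W_n-W_{n-1})$, where $W$ is a standard Brownian motion. The filtration contains the learner's random seed at time zero. For $t\in(n-1,n]$, put $x_j(t)=g^j*u^{(n)}/\sigma$. This process is bounded and predictable. Define
$$\Lambda_j(t)=\exp\Big(\int_0^t\langle x_j,dW\rangle-\frac12\int_0^t\|x_j\|^2\Big).$$
Then $\Lambda_j(N)$ is the likelihood ratio $d\mathbb P_j/d\mathbb P_0$ of the seed and the outputs.

Let $\tau=n-1$ for the first $n$ such that $f_n$ is not good, and let $\tau=N$ if there is no such $n$. This is a stopping time, because $u^{(n)}$ is known at time $n-1$. The function $f_\tau$ is always good. Since $f_n$ increases with $n$, we also have $\mathcal G=\{\tau=N\}$. Parseval's identity and $s^2NM^2=\sigma^2$ give
$$\int_0^\tau|\langle x_j,x_k\rangle|\,dt\le a^2e_{jk}(f_\tau)\le\begin{cases}a^2V,&j=k,\\a^2/\log R,&j\ne k.\end{cases}\tag{4}$$

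Let $\tau_j$ be the minimum of $\tau$ and the first time at which $\Lambda_j$ reaches $J^\gamma$. Put $L_j=\Lambda_j(\tau_j)$. Continuity gives $L_j\le J^\gamma$, and optional stopping gives $\mathbb E_0L_j=1$. Hence $\mathbb E_0L_j^2\le J^\gamma$.

For $j\ne k$, the product $L_jL_k$ equals the stochastic exponential with integrand $x_j\mathbf 1_{t\le\tau_j}+x_k\mathbf 1_{t\le\tau_k}$, multiplied by $\exp\int_0^{\tau_j\wedge\tau_k}\langle x_j,x_k\rangle\,dt$. The stochastic exponential has mean one, so (4) gives $\mathbb E_0L_jL_k\le e^{a^2/\log R}$. Therefore $\bar L=J^{-1}\sum_jL_j$ satisfies
$$\mathbb E_0(\bar L-1)^2\le J^{\gamma-1}+e^{a^2/\log R}-1=o(1).\tag{5}$$
Similarly, the stochastic exponential with integrand $p\,x_j\mathbf 1_{t\le\tau_j}$ shows that $\mathbb E_0L_j^p\le e^{p(p-1)a^2V/2}$. It follows that
$$\mathbb E_0\big[L_j\mathbf 1\{L_j=J^\gamma\}\big]\le J^{-\gamma(p-1)}\,\mathbb E_0L_j^p\le J^{-(p-1)(\gamma-pc'^2V)}=o(1).\tag{6}$$

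*Step 4: conclusion.* Let $\mathcal S_j=\{|\widehat H-h_j|\le c\,\psi(r_j)\}$. Uniformly in $j$, we have $c\,\psi(r_j)/h_j\le c/c'+o(1)$, and $c/c'<1$. Since $h_{j+1}/h_j=\sqrt Q\to\infty$, the events $\mathcal S_j$ are disjoint for large $R$.

On $\mathcal G\cap\{L_j<J^\gamma\}$ we have $L_j=\Lambda_j(N)$. Consequently,
$$\begin{aligned}\frac1J\sum_j\mathbb P_j(\mathcal S_j^c)&\ge\mathbb E_0\Big[\mathbf 1_{\mathcal G}\,\frac1J\sum_jL_j\mathbf 1\{L_j<J^\gamma\}\mathbf 1_{\mathcal S_j^c}\Big]\\&\ge\mathbb E_0[\mathbf 1_{\mathcal G}\bar L]-\max_j\mathbb E_0\big[L_j\mathbf 1\{L_j=J^\gamma\}\big]-J^{\gamma-1}\\&\ge1-1/V-o(1).\end{aligned}$$
The second line uses that at most one $\mathcal S_j$ occurs. The third uses (3), (5) and (6). Finally, $1/V$ can be taken arbitrarily close to $c^2$. ∎

### A.2. Proofs of Section 3

**Proof of Lemma 3.1.** Let $l_0$ minimize $D_l$ over $S$. If $\star\in S$, the left side of the claim is nonpositive. Otherwise $X_{l_0}\ge X_\star$, so $\mu_\star-\mu_{l_0}\le D_\star+D_{l_0}$. Put
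$$x=\log(K/K'),\qquad\Sigma=\frac1{K'}\sum_{l=1}^K\Big(\frac{D_l^2}{2v^2}-x\Big)_+.$$
Lightness gives $\mathbb E\Sigma\le1$. At least $K'$ of the $D_l$ are no smaller than $D_{l_0}$, so $D_{l_0}^2/(2v^2)\le x+\Sigma$. Thus $D_{l_0}\le v\sqrt{2x}+\Delta$ with $\Delta=v\sqrt{2\Sigma}$, and $\mathbb E\Delta\le\sqrt2\,v$. ∎

**Proof of Theorem 3.2.** Since $\mathrm{tail}(R)=0$, all readings are unbiased. By Lemma 2.2, conditionally on the past, the noise parameters of list $n$ in Steps 2 and 3 are at most
$$v_{2,n}=s\sqrt{2K_{1,n}/p_n}\qquad\text{and}\qquad v_{3,n}=s\sqrt{2K_{2,n}/p_n},$$
respectively. Note that $\beta_n=2v_{3,n}\sqrt{\ell_n}$.

*Overestimation.* For $x\ge1$ we have $\int_x^\infty e^{-t^2/2}dt\le e^{-x^2/2}$. Each final noise $Z$ in list $n$ thus satisfies $\mathbb E(|Z|-\beta_n)_+\le v_{3,n}e^{-2\ell_n}$. Using $K_{2,n}\le n$, we obtain
$$\mathbb E(\widehat H-\|G\|_\infty)_+\le\sum_{n:\,q_n>0}n\,s\sqrt{\frac{2n}{p_n}}\Big(\frac{p_n}{16n}\Big)^2\le s\sum_nq_n=s.$$

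*Underestimation.* Fix $n$ as in the statement and drop it from the subscripts. Let $H_1$ and $H_2$ be the largest true gains $|G(\omega)|$ in list $n$ after Steps 1 and 2. Put $E=s\sqrt{n+\ell/p}$.

*Loss in Step 1.* The sequence $g*u^0$ is supported on $t<r+m_0-1\le n$. On $I$, we therefore have $|\widehat G_n-G|\le|Z|$, where
$$Z(\omega)=\frac1{M\sqrt\kappa}\sum_{t<n}\bar\zeta_te^{-\mathrm i\omega t}\sim\mathcal{CN}(v_0),\qquad v_0=s\sqrt{\frac n{\kappa(1-2\eta)}}.$$
The derivative $Z'(\omega)$ is complex Gaussian with parameter at most $nv_0$. Let $D_l$ be the supremum of $|Z|$ on cell $l$. It is at most the value of $|Z|$ at an endpoint plus the integral of $|Z'|$ over the cell. Cells have length at most $2\pi/(n\lambda)$. Hence $D_l$ is $v_1$-light, where
$$v_1=v_0(1+7/\lambda)\le8s\sqrt{3n}.$$

Let $\omega_l$ be the pick in cell $l$, and set $X_l=|\widehat G_n(\omega_l)|$ and $\mu_l=|G(\omega_l)|$. Let $\star$ be a fixed cell containing a maximizer of $|G|$ on $I$. Since $\omega_\star$ maximizes $|\widehat G_n|$ on that cell, $\mu_\star\ge\max_I|G|-2D_\star$. Also $K_0/K_1\le\lceil\lambda^2/p\rceil\le2\lambda^2/p$. Lemma 3.1 gives
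$$\max_I|G|-H_1\le A_n+3D_\star+\Delta,\qquad\mathbb E(3D_\star+\Delta)\le4\sqrt2\,v_1\le79E.$$

*Loss in Step 2.* Condition on Step 1, and apply Lemma 3.1 with $\star$ the best entry of the list. We have $K_1/K_2\le\lceil\ell/\lambda\rceil\le2\ell$, so $\log(K_1/K_2)\le2\lambda$. Moreover, $v_2^2\lambda\le2s^2(n+\lambda/p)\le2E^2$. Thus
$$\mathbb E(H_1-H_2)\le v_2\big(2\sqrt\lambda+2\sqrt2\big)\le7E.$$

*Loss in Step 3.* Let $Z_\star$ be the noise in the reading of the best remaining entry. Then $H_2-\widehat H\le\beta+|Z_\star|$. Since $v_3^2\ell\le2E^2$ and $\ell\ge2$,
$$\mathbb E(H_2-\widehat H)_+\le v_3\big(2\sqrt\ell+\sqrt2\big)\le5E.$$
The three remainders are nonnegative, and their expectations sum to at most $91E\le B_n$. ∎

**Proof of Theorem 3.3.** Let $1\le x\le2R$ be an integer, and put $j=\max\{1,\lceil\log_2x\rceil\}$. By construction, the default distribution has a point $n$ with
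$$x\le n\le x(1+1/k_j)+1,\qquad q_n\ge c_0/(jk_j^3).\tag{7}$$

*Part 1.* Here $1/5\le\eta\le1/3$. Take $x=r$ in (7). Then
$$n\le3r,\qquad\log(2\lambda_n^2/p_n)\le C\log\log(16r),\qquad\ell_n/p_n\le Cr.$$
Since $I=\mathbb T$, Theorem 3.2 gives $\mathbb E\,\mathrm{err}\le s+A_n+B_n\le C\psi(r)$.

*Part 2.* Apply Theorem 2.3 with $c=1/\sqrt3$. For some $r\in[\sqrt R,R]$, the worst-case expected error is at least $\big(\frac2{3\sqrt3}-o(1)\big)\psi(r)$. The claim follows because $\frac2{3\sqrt3}>\frac13$.

*Part 3.* Theorem 2.3 gives the lower limit. The minimax probability is nonincreasing in $c$, so it suffices to prove the upper limit for $c<1$.

Fix $\alpha\in(0,c^2)$ and $\kappa\in(1/c^2,1/\alpha)$. Choose $\eta_0\in(0,1/6)$ with $\kappa(1-4\eta_0)c^2>1$. Take $b=\lceil\eta_0N\rceil$, so that $\eta\in[\eta_0,2\eta_0]$ for large $N$.

Since $\kappa\alpha<1$, there is a positive continuous function with mean below one that exceeds $\kappa$ on a closed arc of measure $\alpha$. Uniform approximation gives a trigonometric polynomial with the same properties. By the Fejér–Riesz theorem, it equals $|U^0|^2/M^2$ for some $u^0$ with $\|u^0\|_2\le M$. The length $m_0$ of this pilot depends only on $\alpha$ and $\kappa$.

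The learner multiplies $u^0_t$ by $e^{\mathrm i\phi t}$ with $\phi$ uniform, which rotates the arc $I$ uniformly. It then runs Peak-LCB with the default distribution. For every $g$, with probability at least $\alpha$ over $\phi$, we have $\max_I|G|=\|G\|_\infty$.

Apply (7) with $x=r+m_0-1$. As $r\to\infty$, uniformly in $R\ge r$ and $\eta\in[\eta_0,2\eta_0]$,
$$\frac nr\to1,\qquad\frac{\lambda_n}{\log\log r}\to1,\qquad\log\frac{2\lambda_n^2}{p_n}\le(1+o(1))\log\log r,\qquad\frac{\ell_n}{p_n}=o(r).$$
Consequently,
$$\limsup\frac{A_n}{\psi(r)}\le\frac1{\sqrt{\kappa(1-4\eta_0)}}<c,\qquad\frac{s+B_n}{\psi(r)}\to0.$$
Condition on $\phi$, and apply Theorem 3.2 with Markov's inequality. This gives $\mathbb P_g(\mathrm{err}>c\,\psi(r))\le1-\alpha+o(1)$, uniformly over $r_0(R)\le r\le R$ and $g\in\mathcal F_r$. Letting $\alpha\uparrow c^2$ completes the proof. ∎

**Proof of Corollary 3.5.** Fix $r\le R$, and choose $n$ from (7) with $x=r$. With the impulse pilot, $\widehat G_n$ estimates the transfer function of the first $n$ coefficients, which is uniformly within $\mathrm{tail}(r)$ of $G$. Applying the Step 1 argument to that function adds at most $2\,\mathrm{tail}(r)$ to the loss.

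Every probe weight $w$ in any list $n'$ satisfies $1/w\le n'+1/q_{n'}\le CR$. By Lemma 2.2, every reading has bias at most $\delta=C\sqrt R\,\mathrm{tail}(R)$. This adds at most $2\delta$ to the loss in Step 2, and at most $\delta$ to the error of the final readings in either direction. The rest of the proof of Theorem 3.3(1) is unchanged. ∎

**Proof of Proposition 3.6.** Apply the impulse $N$ times. This yields estimates of $g_k$, for $k<2R$, with independent $\mathcal{CN}(s)$ errors. Split the indices into the block $\{0\}$ for $j=0$ and the blocks $[2^{j-1},2^j)\cap[0,2R)$ for $j\ge1$. Keep block $j$ if the sup norm of its estimated transfer function exceeds
$$\theta_j=2s\,2^{j/2}x_j,\qquad x_j=2\sqrt{j+1},$$
and replace it by zero otherwise.

Let $Z_j$ be the noise polynomial of block $j$. By Bernstein's inequality, $\|Z_j\|_\infty$ is at most twice its maximum over $8\cdot2^j$ equally spaced points. Each of those values is complex Gaussian with parameter at most $s2^{j/2}$. Hence
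$$\epsilon_j:=\mathbb E\big[\|Z_j\|_\infty\mathbf 1\{\|Z_j\|_\infty>\theta_j\}\big]\le16s\,2^{3j/2}(x_j+1)e^{-2(j+1)},$$
and so $\sum_j\epsilon_j\le Cs$.

A block that lies entirely in $\{k\ge r\}$ contains only noise, and contributes expected error $\epsilon_j$. Any other block has $2^j<2r$. Whether it is kept or not, its error is at most $\theta_j+\|Z_j\|_\infty$, whose expectation is at most $2\theta_j+\epsilon_j$. Summing over the blocks gives $Cs\sqrt{r\log(2r)}$. ∎
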